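# Learnability of Gaussian AMP chain graph models: a classification of noise assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Bhattacharyya identify Andersson–Madigan–Perlman (AMP) chain graphs by comparing the determinant, the trace, or another super-additive function of the noise covariances. We ask which assumptions on the noise allow the structural equations to be estimated from finitely many samples, with no lower bound on the strength of the edges.

Consider linear Gaussian models with $t$ known chain components of a fixed size, whose noise covariances lie in a given compact semialgebraic set of positive definite matrices. We prove that, at every sufficiently small fixed accuracy, the worst-case sample complexity is polynomial in $t$, exponential, doubly exponential, or infinite. We give a geometric test for each case. For a connected set, the complexity is polynomial exactly when the determinant is constant on it. Likewise, among continuous positive super-additive criteria, only functions of the determinant admit subexponential sample complexity. If the components have at least two variables, all noise variances equal one, and the noise covariances have condition number at most $\kappa>1$, the sample complexity is $\kappa^t$ up to a factor $O(t)$.

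## 1 Introduction

A Gaussian distribution usually has many causal explanations, and an extra assumption is needed to choose among them. For directed acyclic graphs (DAGs), a standard choice is that all noise terms have the same variance (Peters and Bühlmann, 2014).

Chain graphs allow correlated noise. The $n$ variables are partitioned into $t$ *chain components*, which are joined by a DAG. Under the AMP interpretation (Andersson et al., 2001), a linear Gaussian model is

$$X_\tau=(BX)_\tau+Z_\tau,\qquad Z_\tau\sim\mathcal N(0,\Omega_\tau), \tag{1.1}$$

where the $Z_\tau$ are independent and $(BX)_\tau$ involves only components that precede $\tau$.

The noise level is now a matrix, so "equal variances" has many analogues. One can equate the variances of all individual noise terms (Peña, 2018). Wang and Bhattacharyya (2021) require instead that $d(\Omega_\tau)$ be non-decreasing in a topological order, where $d$ is the determinant, trace, permanent, or another positive and super-additive function. They recover the order greedily from the exact distribution.

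We ask which of these assumptions remain useful with finitely many samples. We impose no minimum edge strength, since data cannot rule out very weak edges. Accordingly, we do not ask the learner to detect weak edges. It must only estimate each structural equation to accuracy $\varepsilon$. Our main contributions are as follows. Lower bounds are worst-case and hold for all $\varepsilon$ below a constant that is independent of $t$.

**(i) A classification of noise assumptions (Theorem 3.1).** Suppose the components are known and have a fixed size $k$. Suppose every $\Omega_\tau$ lies in a compact set $\mathcal K$ of positive definite matrices defined by polynomial equations and inequalities. The model is identifiable exactly when no two distinct members of $\mathcal K$ differ by a positive semidefinite matrix. In that case the sample complexity is:

- $O(t^3/\varepsilon^4)$, if the determinant takes finitely many values on $\mathcal K$;
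- $2^{\Theta(t)}$ for fixed $\varepsilon$, if it takes infinitely many values and the differences of members of $\mathcal K$ are uniformly indefinite;
- $2^{2^{\Theta(t)}}$ for fixed $\varepsilon$, otherwise.

One greedy algorithm attains all three upper bounds.

**(ii) A characterization of the determinant (Theorem 4.1).** Suppose the components are known. A continuous, positive and super-additive criterion that is a function of the determinant needs $O(n^3/\varepsilon^4)$ samples, for arbitrary component sizes, degrees and condition numbers. Every other such criterion needs $2^{\Omega(n)}$.

**(iii) The exact exponent for equal variances (Theorem 4.2).** Fix $k\ge2$ and $\kappa>1$. With known components of size $k$, unit noise variances, and noise condition numbers at most $\kappa$, the sample complexity lies between $c\kappa^t$ and $Ct\kappa^t/\varepsilon^4$. Thus allowing any fixed amount of noise correlation makes the equal variance model exponentially hard.

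The positive result for the determinant extends to unknown components, provided that the threshold conditions of Wang and Bhattacharyya hold with a margin (Theorem 5.1).

All four regimes occur for pairs of variables. Let $\mathcal K$ consist of the matrices with eigenvectors $(1,1)$ and $(1,-1)$ and the following eigenvalues, for $0\le s\le 1/2$.

| Eigenvalues | Sample complexity |
|---|---|
| $1+s,\ 1/(1+s)$ (unit determinant) | polynomial |
| $1+s,\ 1-s$ (unit variances) | exponential |
| $1+s,\ 1-s^2$ | doubly exponential |
| $1+s,\ 1$ | infinite |

### 1.1 Technical Overview

**Amplification.** Take two Gaussian variables with squared correlation $y$. Reversing the edge between them multiplies one residual variance by $1-y$ and divides the other by $1-y$. A reversal therefore moves log-determinant from one component to another. If the determinants are prescribed, each component must pass on exactly what it receives, and estimation errors only add up.

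Now take a pair of unit-variance noise terms with correlation $r$. Their normalized sum and difference have variances $1+r$ and $1-r$. Moving a small amount $s$ of variance from one to the other preserves the unit variances. In relative terms, the two changes are $s/(1+r)$ and $s/(1-r)$. The component can thus offset the reversal of one edge by the reversal of another whose squared correlation is $\kappa=(1+r)/(1-r)$ times larger.

Along a path, an exponentially small discrepancy grows to a constant. A mirror image of the path shrinks it again. This gives two well-conditioned models with almost the same distribution that disagree about the direction of a strong edge. The models contain very weak edges, but the error they force is of constant size.

**The gain function.** For a general class $\mathcal K$, we ask how much the log-determinant can grow between two members if it shrinks by at most $x$ in total along the directions where it shrinks. We call the answer $g(x)$. The error of the greedy algorithm, measured by an entropy potential, grows at most like the iterates of $x\mapsto x+g(x)$. A layered construction with $k$ components per layer produces growth of the same type. For semialgebraic $\mathcal K$, the function $g$ has only four possible behaviours near zero, and these are the four regimes.

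### 1.2 Related Work

The closest work is that of Wang and Bhattacharyya (2021). The super-additive criteria, the greedy scheme of Algorithm 1, and the use of submodular minimization for unknown components are theirs. Their analysis concerns the exact distribution. Ordering by conditional variances goes back to Ghoshal and Honorio (2018), Chen et al. (2019) and Gao et al. (2020). Zhao et al. (2023) identify Gaussian chain graphs by a different route, through a sparse plus low-rank decomposition of the precision matrix.

Gao et al. (2022) and Daskalakis et al. (2025) study the sample complexity of recovering an equal-variance DAG exactly. The latter work removes the dependence on the condition number. Both assume a minimum edge strength. Li and Tan (2026) order functional variables by conditional covariances under a gap assumption.

Robins et al. (2003) showed that identifiability under faithfulness does not yield uniformly consistent estimators. Strieder and Drton (2023) construct confidence sets for causal effects in equal-variance DAGs, and Zhao (2026) studies how weak edges affect the length of honest confidence intervals. We know of no earlier classification of noise assumptions by their sample complexity.

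Our lower bounds use Le Cam's two-point method. Our potential is, up to a factor of two, a directed information of the kind studied by Raginsky (2011).

## 2 Notations and Preliminaries

**Matrix Algebra.** We write $\preceq$ for the semidefinite order, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a positive definite $\Sigma$, let $\Sigma_P$ be the principal submatrix on $P$. For $S$ disjoint from $P$, put

$$\Sigma(S\mid P)=\Sigma_S-\Sigma_{S,P}\Sigma_P^{-1}\Sigma_{P,S}.$$

This Schur complement is monotone and homogeneous in $\Sigma$, and $\det\Sigma_{P\cup S}=\det\Sigma_P\cdot\det\Sigma(S\mid P)$. Empty determinants equal $1$.

For positive definite $k\times k$ matrices, define

$$\delta(A,A')=\sum_{i=1}^k\max\{0,\ \log\lambda_i(A'^{-1}A)\}.$$

The following properties come directly from the definition and the Courant–Fischer theorem.

**Fact 2.1.** The function $\delta$ is continuous, invariant under simultaneous congruence, non-decreasing in $A$ and non-increasing in $A'$. It vanishes exactly when $A\preceq A'$, and $A\preceq e^{\delta(A,A')}A'$ always holds. Moreover, for $\eta\ge 0$,

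$$\delta(A,A')-\delta(A',A)=\log\frac{\det A}{\det A'},\qquad \delta(A^{-1},A'^{-1})=\delta(A',A),\qquad \delta(A,A')\le\delta(A,e^\eta A')+k\eta .$$

**Chain Graphs.** Fix a partition of $V=\{1,\dots,n\}$ into $t$ components. A *model* is a pair $(B,\Omega)$ as in (1.1). Here $\Omega$ is block diagonal with positive definite blocks $\Omega_\tau$, and $B$ is strictly block lower triangular in some order of the components, called a *topological order*. The undirected graph on each component is taken to be complete, so it imposes no zeros on $\Omega_\tau^{-1}$. The covariance of $X$ is $\Sigma=(I-B)^{-1}\Omega(I-B)^{-\top}$.

For an ordering $\sigma_1,\dots,\sigma_t$ of the components, write $P_j=\sigma_1\cup\dots\cup\sigma_j$. By successive regression, every positive definite $\Sigma$ is the covariance of a model with this topological order and with noise covariances $\Sigma(\sigma_j\mid P_{j-1})$.

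We measure the error of an estimate $\hat B$ by its worst structural equation, in units of the noise:

$$\operatorname{err}(\hat B)=\max_\tau\Big(\mathbb E\,\big\|\Omega_\tau^{-1/2}\big((\hat B-B)X\big)_\tau\big\|^2\Big)^{1/2},$$

where $X$ is a fresh draw from the model.

**Definition 2.2.** A *noise class* is a non-empty set $\mathcal K$ of positive definite $k\times k$ matrices. A *$\mathcal K$-model* has components of size $k$ and all $\Omega_\tau\in\mathcal K$. The *sample complexity* $N_{\mathcal K}(t,\varepsilon)$ is the least $N$ for which some estimator, given the partition and $N$ independent samples, has error at most $\varepsilon$ with probability at least $2/3$ in every $\mathcal K$-model with $t$ components.

Applying one invertible matrix $G$ to every component replaces $\mathcal K$ by $G\mathcal KG^\top$ and preserves the error. It therefore preserves $N_{\mathcal K}$. We call the choice $G=\Omega_0^{-1/2}$ *whitening by $\Omega_0$*.

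**Probability.** We use one concentration bound (Vershynin, 2018, Theorem 4.6.1).

**Fact 2.3.** There is an absolute constant $C_0$ with the following property. Let $0<\eta\le1$, and let $\hat\Sigma$ be $e^{-\eta/2}$ times the empirical second-moment matrix of $N\ge C_0n/\eta^2$ samples from $\mathcal N(0,\Sigma)$. With probability at least $2/3$,

$$\hat\Sigma\preceq\Sigma\preceq e^\eta\hat\Sigma. \tag{2.1}$$

The inequalities (2.1) pass to all Schur complements. All our upper bounds are proved on this event.

**Semialgebraic Sets.** A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. The following facts are standard (Bochnak et al., 1998; van den Dries, 1998).

**Fact 2.4.**

1. Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic family of non-empty sets has a semialgebraic selection.
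2. A bounded semialgebraic function $f:(0,1)\to\mathbb R$ either vanishes near $0$ or satisfies $f(y)\sim cy^\alpha$ as $y\downarrow0$, with $c\ne0$ and $\alpha\ge0$. In particular, it has a limit at $0$.
3. A semialgebraic set is a finite union of connected smooth submanifolds.

## 3 Learnability with known chain component decomposition

Call a noise class an *antichain* if $\Omega'\preceq\Omega$ implies $\Omega'=\Omega$ for its members. Call it a *uniform antichain* if there is $c>0$ such that

$$\lambda_{\max}(\Omega-\Omega')\ge c\,\|\Omega-\Omega'\|\qquad\text{for all }\Omega,\Omega'\in\mathcal K.$$

For compact $\mathcal K$, we run the greedy scheme of Wang and Bhattacharyya with the criterion

$$d_{\mathcal K}(\Gamma)=\min\{s:\ \Gamma\preceq s\Omega\text{ for some }\Omega\in\mathcal K\}.$$

> **Algorithm 1.** *Input:* $\hat\Sigma$, the components, and a criterion $d$.
>
> 1. Set $P_0=\emptyset$ and $\hat B=0$.
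> 2. For $j=1,\dots,t$:
>    - let $\sigma_j$ minimize $d(\hat\Sigma(\sigma\mid P_{j-1}))$ over the components $\sigma$ outside $P_{j-1}$;
>    - set $\hat B_{\sigma_j,P_{j-1}}=\hat\Sigma_{\sigma_j,P_{j-1}}\hat\Sigma_{P_{j-1}}^{-1}$ and $P_j=P_{j-1}\cup\sigma_j$.
> 3. Return $\hat B$.

**Theorem 3.1.** *Let $\mathcal K$ be a compact semialgebraic noise class. Exactly one of the following cases applies. The bounds hold for $t\ge t_0$ and $0<\varepsilon\le\varepsilon_0$, where $c,C,t_0,\varepsilon_0>0$ depend only on $\mathcal K$.*

*(a) $\mathcal K$ is not an antichain. Then two $\mathcal K$-models with opposite edge directions have the same distribution, and $N_{\mathcal K}(t,\varepsilon)=\infty$.*

*(b) $\mathcal K$ is an antichain on which $\det$ takes finitely many values. Then*
$$N_{\mathcal K}(t,\varepsilon)\le Ct^3/\varepsilon^4 .$$

*(c) $\mathcal K$ is a uniform antichain on which $\det$ takes infinitely many values. Then*
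$$2^{ct}\le N_{\mathcal K}(t,\varepsilon)\le 2^{Ct}/\varepsilon^4 .$$

*(d) $\mathcal K$ is an antichain but not a uniform one. Then*
$$2^{2^{ct}}\le N_{\mathcal K}(t,\varepsilon)\le(1/\varepsilon)^{2^{Ct}} .$$

*Algorithm 1 with $d=d_{\mathcal K}$ attains the upper bounds. The lower bounds hold even for models in which all eigenvalues of $\Sigma$ lie in $[1/C,C]$.*

A class with constant determinant is an antichain, and a continuous function with finitely many values on a connected set is constant. This gives the following corollary.

**Corollary 3.2.** *Let $\mathcal K$ be a connected compact semialgebraic noise class. If $\det$ is constant on $\mathcal K$, then $N_{\mathcal K}(t,\varepsilon)=O(t^3/\varepsilon^4)$. Otherwise $N_{\mathcal K}(t,\varepsilon)\ge2^{\Omega(t)}$ for all sufficiently small $\varepsilon$.*

The rest of this section proves Theorem 3.1.

### 3.1 The gain function

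For a compact noise class and $x\ge0$, define

$$g(x)=\max\Big\{\log\frac{\det\Omega}{\det\Omega'}:\ \Omega,\Omega'\in\mathcal K,\ \delta(\Omega',\Omega)\le x\Big\}.$$

This function is non-negative, non-decreasing and bounded. By compactness, $g(x)\to g(0)$ as $x\downarrow0$.

**Lemma 3.3.** *For compact semialgebraic $\mathcal K$, the cases of Theorem 3.1 are exclusive and exhaustive. They correspond to:*

*(a) $g(0)>0$; (b) $g=0$ near $0$; (c) $g(x)\sim cx$; (d) $g(x)\sim cx^\alpha$ with $0<\alpha<1$,*

*where $c>0$ and $x\downarrow0$. In case (c), $\mathcal K$ contains a curve*

$$\Omega(s)=\Omega_0+sH+o(s)\quad(s\downarrow0),\qquad \Omega_0\in\mathcal K,\quad \operatorname{tr}(\Omega_0^{-1}H)>0. \tag{3.1}$$

*Proof.* If $\Omega'\preceq\Omega$ and $\Omega'\ne\Omega$, then $\det\Omega'<\det\Omega$. So $g(0)>0$ exactly when $\mathcal K$ is not an antichain. Assume from now on that $g(0)=0$.

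The function $e^{\delta}$ is semialgebraic, and hence so is $y\mapsto e^{g(\log(1+y))}-1$. By Fact 2.4, either $g$ vanishes near $0$, or $g(x)\sim cx^\alpha$ with $c,\alpha>0$.

If $\det$ takes finitely many values on $\mathcal K$, then $g$ takes finitely many values, so it vanishes near $0$. Otherwise $\det$ is non-constant on some connected smooth submanifold contained in $\mathcal K$, which gives a curve (3.1). Along this curve, $\delta(\Omega_0,\Omega(s))=O(s)$, while the log-determinant increases by at least a constant times $s$. Thus $g(x)\ge c'x$ near $0$, and $\alpha\le1$.

It remains to show that $g(x)=O(x)$ exactly when the antichain is uniform. By Fact 2.1, $g(x)\le Cx$ holds for all $x$ if and only if

$$\delta(\Omega,\Omega')\le(C+1)\,\delta(\Omega',\Omega)\qquad\text{for all }\Omega,\Omega'\in\mathcal K.$$

The eigenvalues of members of $\mathcal K$ are bounded away from $0$ and $\infty$. Hence $\delta(\Omega,\Omega')$ is within constant factors of $\max\{0,\lambda_{\max}(\Omega-\Omega')\}$. The display therefore holds for some $C$ exactly when $\mathcal K$ is a uniform antichain. ∎

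### 3.2 Upper bounds

Without a minimum edge strength, Algorithm 1 may output an order that is not topological. We measure how far a union $P$ of components is from being ancestral by

$$F(P)=\log\det\Sigma_P-\log\det\Omega_P .$$

For a component $\sigma$ outside $P$,

$$F(P\cup\sigma)=F(P)+\log\frac{\det\Sigma(\sigma\mid P)}{\det\Omega_\sigma}. \tag{3.2}$$

The next two lemmas hold in every model, with any component sizes.

**Lemma 3.4.** *Let $P$ be any union of components, and let $\sigma$ be a component outside $P$. For any matrix $M$, put $R=X_\sigma-MX_P$ and $\Gamma=\operatorname{Cov}(R)$. Then $\delta(\Omega_\sigma,\Gamma)\le F(P)$, and*

$$\Big(\mathbb E\|\Omega_\sigma^{-1/2}(R-Z_\sigma)\|^2\Big)^{1/2}\le\sqrt{F(P)}+\sqrt{e^{F(P)}\frac{\det\Gamma}{\det\Omega_\sigma}-1}.$$

*Proof.* After a change of coordinates on $\sigma$, we may assume $\Omega_\sigma=I$.

We have $X=TZ$ with $T=(I-B)^{-1}$, and $\det T_P=1$ by block triangularity. The covariance of $X_P$ given $Z_{V\setminus P}$ is $T_P\Omega_PT_P^\top$. Hence the mutual information $\mathsf I(X_P;Z_{V\setminus P})$ equals $F(P)/2$.

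Put $Z'=Z_{V\setminus(P\cup\sigma)}$ and $W=(X_P,Z')$. Let $U=\mathbb E[Z_\sigma\mid W]$ and $\Xi=\operatorname{Cov}(Z_\sigma\mid W)\preceq I$. Since $Z_\sigma$ is independent of $Z'$, the chain rule gives

$$-\log\det\Xi=2\,\mathsf I(Z_\sigma;W)=2\,\mathsf I(Z_\sigma;X_P\mid Z')\le F(P).$$

Each component that precedes $\sigma$ in a topological order either lies in $P$ or has its noise in $Z'$. By induction along that order, its value is a linear function of $W$. So $Y=R-Z_\sigma=(BX)_\sigma-MX_P$ is also a linear function of $W$. The decomposition $R=(Z_\sigma-U)+(U+Y)$ is therefore orthogonal, and

$$\Gamma=\Xi+\operatorname{Cov}(U+Y).$$

In particular $\Gamma\succeq\Xi$, so $\delta(I,\Gamma)\le\delta(I,\Xi)=-\log\det\Xi\le F(P)$.

For the second claim, use $\Xi^{-1}\succeq I$ and the inequality $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. They give

$$1+\mathbb E\|U+Y\|^2\le\frac{\det\Gamma}{\det\Xi}\le e^{F(P)}\det\Gamma .$$

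Also $\mathbb E\|U\|^2=\operatorname{tr}(I-\Xi)\le-\log\det\Xi\le F(P)$. The triangle inequality for $Y=(U+Y)-U$ finishes the proof. ∎

**Lemma 3.5.** *Assume (2.1), and let $\Delta=\varepsilon^2/9$ with $0<\varepsilon\le1$. Suppose an ordering satisfies $F(P_j)\le\Delta$ and $|\sigma_j|\eta\le\Delta$ for all $j$. Then the regression estimate $\hat B$ for this ordering, as in Algorithm 1, has error at most $\varepsilon$.*

*Proof.* Let $R=X_{\sigma_j}-(\hat BX)_{\sigma_j}$, so that $R-Z_{\sigma_j}=((B-\hat B)X)_{\sigma_j}$. By (2.1),

$$\operatorname{Cov}(R)\preceq e^\eta\hat\Sigma(\sigma_j\mid P_{j-1})\preceq e^\eta\Sigma(\sigma_j\mid P_{j-1}).$$

Lemma 3.4 and (3.2) bound the error of this equation by $\sqrt\Delta+\sqrt{e^{2\Delta}-1}\le3\sqrt\Delta=\varepsilon$. ∎

**Lemma 3.6.** *Let $\mathcal K$ be compact. In a $\mathcal K$-model, let $P$ be a union of components and $\sigma$ a component outside $P$. If $\Sigma(\sigma\mid P)\preceq e^\eta\Omega^*$ for some $\Omega^*\in\mathcal K$, then*

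$$F(P\cup\sigma)\le F(P)+k\eta+g\big(F(P)+k\eta\big).$$

*Proof.* By Fact 2.1 and Lemma 3.4,

$$\delta(\Omega_\sigma,\Omega^*)\le\delta(\Omega_\sigma,\Sigma(\sigma\mid P))+k\eta\le F(P)+k\eta.$$

Hence $\log(\det\Omega^*/\det\Omega_\sigma)\le g(F(P)+k\eta)$. Now use (3.2) and $\det\Sigma(\sigma\mid P)\le e^{k\eta}\det\Omega^*$. ∎

*Proof of the upper bounds in Theorem 3.1.* At step $j$, let $\tau$ be the first component outside $P_{j-1}$ in a true topological order. Its parents lie in $P_{j-1}$, so

$$\hat\Sigma(\tau\mid P_{j-1})\preceq\Sigma(\tau\mid P_{j-1})\preceq\Omega_\tau. \tag{3.3}$$

The minimum of $d_{\mathcal K}$ at this step is therefore at most $1$. By (2.1), $\Sigma(\sigma_j\mid P_{j-1})\preceq e^\eta\Omega^*$ for some $\Omega^*\in\mathcal K$. Write $F_j=F(P_j)$ and $\xi=k\eta$. Lemma 3.6 gives

$$F_0=0,\qquad F_j\le F_{j-1}+\xi+g(F_{j-1}+\xi).$$

By Lemma 3.5, it suffices to choose $\xi\le\Delta$ so that every $F_j\le\Delta$. By Fact 2.3, the number of samples is then $O(t/\xi^2)$.

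In case (b), $g$ vanishes on some interval $[0,x_0]$. Take $\xi=\min\{\Delta,x_0\}/t$. Then $F_j\le j\xi\le\Delta$.

In case (c), $g(x)\le C_1x$ for all $x$. Hence $F_j\le j(1+C_1)^j\xi$, and we take $\xi=\Delta/(t(1+C_1)^t)$.

In case (d), put $z_j=F_j+\xi$. There is $C_1\ge1$ such that

$$z_j\le2z_{j-1}+g(z_{j-1})\le C_1z_{j-1}^\alpha\qquad\text{whenever }z_{j-1}\le1.$$

Set $C_2=C_1^{1/(1-\alpha)}$ and $\xi=(\Delta/C_2)^{\alpha^{-t}}$. Induction gives $z_j\le C_2\xi^{\alpha^j}\le\Delta$ for $j\le t$.

These choices give the three stated bounds. ∎

### 3.3 Lower bounds

We first reduce the problem to finding two models whose covariance matrices are far apart but almost ordered.

**Lemma 3.7.** *Let $\Sigma^+$ and $\Sigma^-$ be the covariances of two $\mathcal K$-models on the same $m$ components, with eigenvalues in $[1/L,L]$. Suppose $0\preceq E\preceq I$ and*

$$Q=\Sigma^+-\Sigma^-+E\succeq0 .$$

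*Suppose also that $\|Q_\tau\|\ge q>0$ for a component $\tau$ that has no parents in the second model. Then there is $\varepsilon_0=\varepsilon_0(L,q)>0$ such that*

$$N_{\mathcal K}(t,\varepsilon)\ge\frac{2}{9L^2\|E\|_F^2}\qquad(t\ge2m,\ \varepsilon\le\varepsilon_0).$$

*The bound is witnessed by two models whose covariance eigenvalues are bounded away from $0$ and $\infty$ in terms of $L$ and $\mathcal K$. If $E=0$, these models have the same distribution.*

*Proof.* Put

$$A=\Sigma^++E=\Sigma^-+Q,\qquad J=A^{1/2}\big(A^{-1/2}QA^{-1/2}\big)^{1/2}A^{1/2}.$$

Then $J$ is symmetric and $A-JA^{-1}J=\Sigma^-$. Let $\nu$ be the centered Gaussian law of $(X^{(1)},X^{(2)})$ with covariance $\begin{pmatrix}A&J\\J&A\end{pmatrix}$. It is invariant under exchanging the two halves.

Define Model I as follows. Generate $X^{(1)}$ from the first given model, generate $Y$ independently from the second, and set $X^{(2)}=JA^{-1}X^{(1)}+Y$. If $Y=B^-Y+Z^-$, then

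$$X^{(2)}=B^-X^{(2)}+(I-B^-)JA^{-1}X^{(1)}+Z^- ,$$

so this is a $\mathcal K$-model. Model II is obtained by exchanging the halves. Add the same $t-2m$ isolated components to both models, each with a fixed noise covariance from $\mathcal K$. These play no further role.

*The distributions are close.* Model I and $\nu$ have the same conditional law of $X^{(2)}$ given $X^{(1)}$. Let $x_i\ge0$ be the eigenvalues of $(\Sigma^+)^{-1}E$. The Kullback–Leibler divergence of Model I from $\nu$ is

$$\frac12\sum_i\Big(\log(1+x_i)-\frac{x_i}{1+x_i}\Big)\le\frac14\sum_ix_i^2\le\frac{L^2\|E\|_F^2}{4}.$$

The same holds for Model II. By Pinsker's inequality, the laws of $N$ samples from the two models are within total variation distance $L\|E\|_F\sqrt{N/2}$.

*The equations are far apart.* Consider the coefficients of $X^{(1)}$ in the equation for $X^{(2)}_\tau$. They vanish in Model II. In Model I they form the matrix $b=(JA^{-1})_{\tau,\cdot}$, because $B^-_{\tau,\cdot}=0$. Since $bAb^\top=Q_\tau$, we have $\|b\|^2\ge q/(L+1)$.

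From $Q\preceq A$ we get $\|JA^{-1}\|\le\sqrt{L(L+1)}$. So in both models the covariance of $(X^{(1)},X^{(2)})$ has eigenvalues in $[1/L',L']$, where $L'$ depends only on $L$. The noise covariance of $X^{(2)}_\tau$ is at most $L'I$. An estimate with error at most $\varepsilon$ therefore determines the above coefficients to within $L'\varepsilon$ in norm.

If $2L'\varepsilon<\sqrt{q/(L+1)}$, no estimate succeeds for both models. Success with probability $2/3$ in both then requires total variation distance at least $1/3$, which gives the bound. ∎

The next lemma constructs such pairs. In it, each layer turns a deficit of size $a_j$ into a surplus that covers the deficit of the next layer.

**Lemma 3.8.** *Let $0<\rho\le1/2$, $h\ge2$, and $0<a_1,\dots,a_h\le\rho^2/(32k^2)$. For $j\le h$, let $\Omega_j,\Omega_j'\in\mathcal K$ be within $\rho/4$ of $I$ in operator norm. Suppose that*

$$Q_j:=a_jI+\Omega_j-\Omega_j'\succeq0\quad(j\le h),\qquad \operatorname{tr}Q_j\ge\frac{1+\rho}{1-\rho}\,k\,a_{j+1}\quad(j<h).$$

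*Then there are two $\mathcal K$-models on $kh$ components with $\|\Sigma^\pm-I\|\le\rho$, and a matrix $E\succeq0$ with $\|E\|_F=ka_1$, such that $Q=\Sigma^+-\Sigma^-+E\succeq0$. Moreover, $Q_\tau\succeq Q_h$ for a component $\tau$ that has no parents in the second model.*

*Proof.* For $j<h$, put

$$O_j=\frac{k(1+\rho)a_{j+1}}{\operatorname{tr}Q_j}\,Q_j\preceq(1-\rho)Q_j .$$

By the Schur–Horn theorem, $O_j$ has constant diagonal in some orthonormal basis. Applying $O_j^{1/2}$ to that basis gives vectors $w_{j,1},\dots,w_{j,k}$ with

$$\sum_vw_{j,v}w_{j,v}^\top=O_j,\qquad\|w_{j,v}\|^2=(1+\rho)a_{j+1}.$$

Label the components $(j,u)$, with $j\le h$ and $u\le k$, and order them lexicographically. We call $j$ the *layer*. Let $\Lambda$ be the symmetric matrix whose only non-zero blocks are

$$\Lambda_{(j+1,v),(j,u)}=e_uw_{j,v}^\top$$

and their transposes, where $e_u$ is the $u$-th standard basis vector.

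For a component $\tau$ in layer $j$, let the subscripts $<$ and $>$ denote all earlier and all later components. Then

$$\Lambda_{\tau,<}\Lambda_{\tau,<}^\top=(1+\rho)a_jI\quad(j>1),\qquad\Lambda_{\tau,>}\Lambda_{\tau,>}^\top=O_j\quad(j<h). \tag{3.4}$$

These products vanish for $j=1$ and $j=h$, respectively. The block of $\Lambda$ between layers $j$ and $j+1$ has Frobenius norm $k\sqrt{(1+\rho)a_{j+1}}\le\rho/4$. Hence $\|\Lambda\|\le\rho/2$.

Both $\Sigma^+$ and $\Sigma^-$ will agree with $\Lambda$ outside the diagonal blocks. Define their diagonal blocks recursively, in increasing and decreasing order respectively, by

$$\Sigma^+_\tau=\Omega_j+\Lambda_{\tau,<}(\Sigma^+_<)^{-1}\Lambda_{\tau,<}^\top,\qquad\Sigma^-_\tau=\Omega'_j+\Lambda_{\tau,>}(\Sigma^-_>)^{-1}\Lambda_{\tau,>}^\top .$$

Suppose the principal submatrix built so far is within $\rho$ of $I$. Then the added term has norm at most $(\rho/2)^2/(1-\rho)\le\rho/4$, so the new diagonal block is within $\rho/2$ of $I$. As this holds for all diagonal blocks so far and $\|\Lambda\|\le\rho/2$, the enlarged submatrix is again within $\rho$ of $I$. Thus the recursions are well defined, and $\|\Sigma^\pm-I\|\le\rho$.

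By construction, $\Sigma^+$ has successive Schur complements $\Omega_j$ in the increasing order, and $\Sigma^-$ has successive Schur complements $\Omega'_j$ in the decreasing order. So both are covariances of $\mathcal K$-models. By (3.4),

$$\Sigma^+_\tau\succeq\Omega_j+a_jI\quad(j>1),\qquad\Sigma^-_\tau\preceq\Omega_j'+Q_j=\Omega_j+a_jI\quad(j\le h).$$

In the first layer, $\Sigma^+_\tau=\Omega_1$. Let $E$ be $a_1I$ on the $k^2$ coordinates of that layer and zero elsewhere. Then $Q$ is block diagonal and positive semidefinite.

Finally, the last component $\tau$ has no parents in the second model, and $\Sigma^-_\tau=\Omega_h'$. Hence $Q_\tau\succeq Q_h$. ∎

**Lemma 3.9.** *Let $\mathcal K$ be any noise class that contains a curve (3.1). Then there are $c,\varepsilon_0>0$ such that $N_{\mathcal K}(t,\varepsilon)\ge2^{ct}$ for all $\varepsilon\le\varepsilon_0$ and all large $t$.*

*Proof.* Whiten by $\Omega_0$, and rescale $s$ so that $\|H\|=1/2$. Since $\operatorname{tr}H>0$, there is $\lambda>1$ such that, for all small $a>0$, the matrix $aI+\Omega(a)-I$ is positive semidefinite and has trace at least $k\lambda^2a$.

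Choose $\rho\le1/2$ with $(1+\rho)/(1-\rho)\le\lambda$, and then a sufficiently small constant $a_*>0$. Lemma 3.8 applies with

$$h=\lfloor t/(2k)\rfloor,\qquad a_j=a_*\lambda^{j-h},\qquad\Omega_j=\Omega(a_j),\qquad\Omega_j'=I.$$

We have $\|Q_h\|\ge\operatorname{tr}Q_h/k\ge a_*$. Lemma 3.7, with $L=2$ and $q=a_*$, bounds $N_{\mathcal K}(t,\varepsilon)$ below by a constant times $\lambda^{2h}$. ∎

*Proof of the lower bounds in Theorem 3.1.* In case (a), choose distinct members $\Omega'\preceq\Omega$. Apply Lemma 3.7 with $m=1$, $\Sigma^+=\Omega$, $\Sigma^-=\Omega'$ and $E=0$.

Case (c) follows from Lemmas 3.3 and 3.9.

In case (d), select pairs $(\Omega_{[x]},\Omega'_{[x]})$ that attain $g(x)$ and depend semialgebraically on $e^x-1$. By Fact 2.4, they converge as $x\downarrow0$. The limits satisfy $\Omega_0'\preceq\Omega_0$, so they are equal. Whiten by $\Omega_0$, which leaves $g$ unchanged.

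For small $a>0$, put $x=a/2$ and $Q(a)=aI+\Omega_{[x]}-\Omega'_{[x]}$. Since $\Omega'_{[x]}\preceq e^x\Omega_{[x]}$ and $\Omega_{[x]}\to I$, we have $Q(a)\succeq0$. Concavity of $\log\det$ gives

$$g(x)\le\operatorname{tr}\big((\Omega'_{[x]})^{-1}(\Omega_{[x]}-\Omega'_{[x]})\big)\le\operatorname{tr}\big((\Omega'_{[x]})^{-1}Q(a)\big)\le2\operatorname{tr}Q(a).$$

Fix $\beta\in(\alpha,1)$. By Lemma 3.3, $\operatorname{tr}Q(a)\ge3ka^\beta$ for all small $a$. For a sufficiently small constant $a_*$, Lemma 3.8 therefore applies with

$$\rho=\tfrac12,\qquad h=\lfloor t/(2k)\rfloor,\qquad a_h=a_*,\qquad a_j=a_{j+1}^{1/\beta},$$

and with the pairs selected at $x=a_j/2$. Here $\|Q_h\|\ge a_*$ and $a_1=a_*^{\beta^{1-h}}$. Lemma 3.7 gives a lower bound of order $a_1^{-2}$, which is doubly exponential in $t$.

In each case, undoing the whitening changes the covariance eigenvalues by at most a constant factor. This completes the proof of Theorem 3.1. ∎

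**Computational Efficiency.** For fixed $\mathcal K$, the comparison $d_{\mathcal K}(\Gamma)\le d_{\mathcal K}(\Gamma')$ is a fixed semialgebraic condition. It costs $O(1)$ real arithmetic operations and comparisons. Algorithm 1 is block Gaussian elimination with a pivoting rule, and it takes $O(Nn^2+n^3)$ operations including the computation of $\hat\Sigma$.

## 4 Super-additive criteria and equal variances

Following Wang and Bhattacharyya, call a function $d_k$ on positive semidefinite $k\times k$ matrices *positive and super-additive* if it is positive on positive definite matrices and satisfies $d_k(A+A')\ge d_k(A)+d_k(A')$. A model *satisfies the criterion* $\{d_k\}$ if $d_{|\tau|}(\Omega_\tau)$ is non-decreasing in some topological order.

Call $d_k$ *determinantal* if, on positive definite matrices, it is a strictly increasing function of the determinant. Examples are $\det$ and $\det^{1/k}$. For $k\ge2$, the trace, the permanent and the product of the diagonal entries are not determinantal.

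**Theorem 4.1.** *Let $\{d_k\}$ be a family of continuous, positive and super-additive functions, and suppose the components are known.*

*(i) If every $d_k$ is determinantal, then for $0<\varepsilon\le 1$, Algorithm 1 achieves error $\varepsilon$ with probability at least $2/3$ from $O(n^3/\varepsilon^4)$ samples, in every model that satisfies the criterion. The implied constant is absolute.*

*(ii) If some $d_k$ is not determinantal, then there are $c,\varepsilon_0>0$ such that, for all large $t$, every estimator needs $2^{ct}$ samples to achieve error $\varepsilon_0$ with probability $2/3$. This holds already for models with $t$ components of size $k$ in which all the values $d_k(\Omega_\tau)$ are equal.*

*Proof.* (i) Take $\eta=\varepsilon^2/(9n)$, and apply $d_{|\sigma|}$ to the component $\sigma$ in Algorithm 1. At step $j$, let $\tau$ be the first remaining component in the order given by the criterion. By the greedy choice and (3.3),

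$$d_{|\sigma_j|}\big(\hat\Sigma(\sigma_j\mid P_{j-1})\big)\le d_{|\tau|}\big(\hat\Sigma(\tau\mid P_{j-1})\big)\le d_{|\tau|}(\Omega_\tau)\le d_{|\sigma_j|}(\Omega_{\sigma_j}).$$

Hence $\det\hat\Sigma(\sigma_j\mid P_{j-1})\le\det\Omega_{\sigma_j}$. Multiplying over the steps gives $\det\hat\Sigma_{P_j}\le\det\Omega_{P_j}$, so $F(P_j)\le n\eta$ by (2.1). Lemma 3.5 applies.

(ii) Write $d=d_k$. By continuity $d\ge0$, so super-additivity makes $d$ monotone. For positive definite $A$, the map $s\mapsto d(sA)$ is continuous and strictly increasing. It maps $(0,\infty)$ onto itself, because $d(mA)\ge m\,d(A)$ and $d(A/m)\le d(A)/m$ for positive integers $m$.

Suppose $\det$ were constant on each level set of $d$ in the positive definite cone. Given $A$ and $A'$, choose $s$ with $d(sA)=d(A')$. Then $\det(sA)=\det A'$, and so

$$d(A)\le d(A')\iff s\ge1\iff\det A\le\det A'.$$

This would make $d$ determinantal. Hence $\det$ is non-constant on some level set $\mathcal K=\{A\succ0:d(A)=c_0\}$.

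Define $\gamma(A)>0$ by $A/\gamma(A)\in\mathcal K$. The function $\gamma$ is monotone and homogeneous of degree one. It is locally Lipschitz, since $(1-x)A\preceq A'\preceq(1+x)A$ implies $|\gamma(A')/\gamma(A)-1|\le x$.

Thus $\log\gamma-\frac1k\log\det$ is locally Lipschitz and non-constant on a convex open set. By Rademacher's theorem, it has a non-zero derivative at some point $\Omega_0$. By homogeneity, we may take $\gamma(\Omega_0)=1$.

The linear functionals $H\mapsto D\gamma(\Omega_0)[H]$ and $H\mapsto\operatorname{tr}(\Omega_0^{-1}H)/k$ are distinct, and both equal $1$ at $H=\Omega_0$. They are therefore not proportional. Choose $H$ on which the first vanishes and the second is positive. Then

$$\Omega(s)=\frac{\Omega_0+sH}{\gamma(\Omega_0+sH)}=\Omega_0+sH+o(s)$$

is a curve (3.1) in $\mathcal K$, and Lemma 3.9 applies. ∎

Some criteria fail even with infinitely many samples. For $k\ge2$, the function $d_k(A)=A_{11}$ is positive and super-additive, but its level sets are not antichains. Lemma 3.7 then gives two indistinguishable models. So Theorem 3.1 of Wang and Bhattacharyya (2021) needs an additional hypothesis, such as strict increase of $d_k$ under non-zero positive semidefinite increments. The determinant and the trace have this property. None of our proofs uses that theorem.

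We now find the base of the exponential for equal variances. Let $\mathcal E_{k,\kappa}$ be the class of positive definite $k\times k$ matrices with unit diagonal and condition number at most $\kappa$.

**Theorem 4.2.** *Let $k\ge2$ and $\kappa>1$. There are $c,C,\varepsilon_0>0$, depending only on $k$ and $\kappa$, such that for all $t\ge2$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\,\kappa^t\le N_{\mathcal E_{k,\kappa}}(t,\varepsilon)\le C\,t\,\kappa^t/\varepsilon^4 .$$

*Proof. Upper bound.* We first show that $g(x)\le(\kappa-1)x$. For two members $\Omega,\Omega'$, let $e^{\mu_i}$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $\Omega'^{-1/2}\Omega\,\Omega'^{-1/2}$. Equality of the traces of $\Omega$ and $\Omega'$ says that $\sum_i(e^{\mu_i}-1)\,v_i^\top\Omega'v_i=0$. Therefore

$$\delta(\Omega,\Omega')\le\sum_{\mu_i>0}(e^{\mu_i}-1)\le\kappa\sum_{\mu_i<0}(1-e^{\mu_i})\le\kappa\,\delta(\Omega',\Omega),$$

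which proves the claim by Fact 2.1.

To obtain the right exponent, we control the ordering from both ends. Search exhaustively for an ordering such that, for each $j$, some $\Omega_j^*\in\mathcal E_{k,\kappa}$ satisfies

$$\hat\Sigma(\sigma_j\mid P_{j-1})\preceq\Omega^*_j\preceq e^\eta\hat\Sigma(\sigma_j\mid P_{j-1}).$$

By (2.1), a true topological order qualifies. Any qualifying ordering satisfies

$$e^{-\eta}\Omega_j^*\preceq\Sigma(\sigma_j\mid P_{j-1})\preceq e^\eta\Omega_j^* .$$

Lemma 3.6 gives $F(P_j)\le\kappa(F(P_{j-1})+k\eta)$, and hence $F(P_j)\le k\eta\,\kappa^{j+1}/(\kappa-1)$.

Next, $\Theta=\Sigma^{-1}=(I-B)^\top\Omega^{-1}(I-B)$ is the covariance of a model with the reversed topological order and noise covariances $\Omega_\tau^{-1}$. By Fact 2.1, the class of inverses has the same gain function. Since $\det\Theta_{V\setminus P}=\det\Sigma_P/\det\Sigma$ and $\det\Sigma=\det\Omega$, the potential of this model at $V\setminus P$ equals $F(P)$. Also,

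$$\Theta(\sigma_j\mid V\setminus P_j)=\Sigma(\sigma_j\mid P_{j-1})^{-1}\preceq e^\eta(\Omega_j^*)^{-1}.$$

Applying Lemma 3.6 along $\sigma_t,\dots,\sigma_1$ gives $F(P_j)\le k\eta\,\kappa^{t-j+1}/(\kappa-1)$.

Together, the two bounds give $F(P_j)\le k\eta\,\kappa^{t/2+1}/(\kappa-1)$ for all $j$. Take $\eta$ to be a small constant times $\varepsilon^2\kappa^{-t/2}$, and apply Lemma 3.5 and Fact 2.3.

*Lower bound.* Let $r=(\kappa-1)/(\kappa+1)$ and $m=\lfloor t/2\rfloor$. Define

$$s_1=r\kappa^{1-m},\qquad s_{i+1}=\frac{(1+r)s_i}{1-r+s_i}.$$

Then $1/s_{i+1}=1/(\kappa s_i)+1/(1+r)$. It follows that $s_i\le r$ for $i\le m$, and that $1/s_m\le1/r+1/(2r)$. So $s_m\ge2r/3$.

In component $i\le m$, let $S_i$ and $T_i$ be the sum and the difference of the first two variables, divided by $\sqrt2$. Let all other variables be independent standard Gaussians. Consider the covariance matrix with

$$\operatorname{Var}S_i=1+r,\qquad\operatorname{Var}T_i=1-r+s_i,\qquad\operatorname{Cov}(T_i,S_{i+1})=\sqrt{(1+r)s_i},$$

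and with all other covariances among these coordinates equal to zero. It satisfies

$$\operatorname{Var}(S_{i+1}\mid T_i)=1+r-s_{i+1},\qquad\operatorname{Var}(T_i\mid S_{i+1})=1-r.$$

Obtain $\Sigma^+$ from it by lowering $\operatorname{Var}S_1$ by $s_1$. In the order $1,\dots,m$, component $i$ then has unit noise variances, and its only non-trivial noise correlation is $r-s_i$. Obtain $\Sigma^-$ by instead lowering $\operatorname{Var}T_m$ by $s_m$. In the order $m,\dots,1$, every component then has unit noise variances and correlation $r$.

Both are $\mathcal E_{k,\kappa}$-models, with covariance eigenvalues in $[(1-r^2)/3,\,3]$. Let $E$ be $s_1$ times the projection onto $S_1$. Then $\Sigma^+-\Sigma^-+E$ is $s_m$ times the projection onto $T_m$. Lemma 3.7, with $q=2r/3$, gives a lower bound of order $s_1^{-2}\ge\kappa^{t-3}$. ∎

The two hard models in this proof are sparse. They are the two orientations of a single path of components. The middle link joins the two copies of $T_m$, and its coefficient is at least $\sqrt{2r/3}$. Even when the path is known, finding the direction of this strong link requires exponentially many samples.

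## 5 Unknown chain components

When the components are unknown, Wang and Bhattacharyya let step $j$ minimize $\det\hat\Sigma(S\mid P_{j-1})$ over all non-empty $S\subseteq V\setminus P_{j-1}$, until no variables remain. They observe that this takes polynomial time by submodular minimization. We call this procedure, followed by the same regressions as before, *Algorithm 2*. The conditions below are those of their Theorem 4.1, with a margin $\mu$ in the two threshold inequalities. There is still no condition on the directed edges.

**Theorem 5.1.** *Let $0<\mu,\varepsilon\le1$, and suppose that:*

1. *$\det\Omega(S\mid\tau\setminus S)\le e^{-\mu}$ for every non-empty proper subset $S$ of a component $\tau$;*
2. *$\det\Omega_\tau\ge e^\mu$ for every component $\tau$;*
3. *$\det\Omega_\tau$ is non-decreasing in a topological order.*

*Then, from $O(n^3/\min\{\mu^2,\varepsilon^4\})$ samples, Algorithm 2 recovers the components exactly and has error at most $\varepsilon$, with probability at least $2/3$.*

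*Proof.* Every $A\subseteq V$ satisfies $\det\Sigma_A\ge\det\Omega_A$. To see this, factor $\det\Sigma_A$ along a topological order. The covariance of $X_{A\cap\tau}$ given the earlier part of $A$ dominates its covariance given all earlier variables, which is $\Omega_{A\cap\tau}$.

Take $\eta=\min\{\mu/2,\varepsilon^2/9\}/n$. Assume inductively that the current set $P$ is a union of components with $\det\hat\Sigma_P\le\det\Omega_P$. Let $\tau^*$ be the first remaining component in the order of condition 3, and let $S$ be the set that the algorithm selects. By (3.3), $\det\hat\Sigma(S\mid P)\le\det\Omega_{\tau^*}$. Hence

$$\det\Omega_{P\cup S}\le\det\Sigma_{P\cup S}\le e^{n\eta}\det\Omega_P\det\Omega_{\tau^*},$$

which gives

$$\prod_{\tau:\,S\cap\tau\ne\emptyset}\det\Omega_{S\cap\tau}<e^\mu\det\Omega_{\tau^*}.$$

By conditions 1–3, every factor is at least $\det\Omega_{\tau^*}\ge e^\mu$. A factor with $S\cap\tau\ne\tau$ is at least $e^\mu\det\Omega_{\tau^*}$. So $S$ is exactly one component.

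Moreover, $\det\hat\Sigma(S\mid P)\le\det\Omega_{\tau^*}\le\det\Omega_S$, which continues the induction. Thus $F(P_j)\le n\eta$ at every step, and Lemma 3.5 applies. ∎

## 6 Conclusion

For linear Gaussian AMP chain graphs with known components of a fixed size, we classified all compact semialgebraic noise assumptions by their worst-case sample complexity. Assumptions that all identify the model can require polynomially, exponentially or doubly exponentially many samples. The polynomial case occurs exactly when the class is identifiable and the determinant is constant on each of its connected components. The corresponding classification for unknown components remains open, since two competing models may then partition the variables differently.
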